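\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gL}{\mathcal{L}}

\title{A Short Proof of the Generalization Bounds for PINNs\\
Solving Burgers' PDE Near Finite-Time Blow-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics Informed Neural Networks (PINNs) are trained on the residuals of a PDE,
and one would like these residuals to control the distance to the true
solution. Kumar and Mukherjee gave such a bound for the inviscid Burgers' PDE
in any dimension, in a setting that allows finite-time blow-up. Their proof
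uses energy identities and Gr\"onwall's inequality. In this work we obtain the
bound, without its exponential factor, from the fundamental theorem of calculus
and one application of Cauchy--Schwarz. A sign error makes their printed
inequality false when the gradients are very small. Our estimate implies the
sign-corrected inequality in all cases, and the printed one whenever its
constant $C_1$ is at least $3/2$, as it is in both of their blow-up examples.
We also give a short proof of their one-dimensional bound, in which the
dependence on the proximity to blow-up improves from exponential to quadratic.
\end{abstract}

\section{Introduction}

Neural nets have become a common tool for solving Partial Differential
Equations (PDEs). In the PINN method \cite{raissi} a net is trained to satisfy
the equation and its side conditions approximately, without access to the
solution. The method has been used even to search for singularities of fluid
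equations \cite{wang}. Hence it is natural to ask what the residuals of a net
say about its error when the true solution is about to become infinite.

Kumar and Mukherjee \cite{km} studied this question for the inviscid Burgers'
PDE, which has explicit solutions of this kind, such as $u=x/(t-1)$. Their main
result, Theorem 4.1 of \cite{km}, bounds the $L^2$-risk of any $C^1$ surrogate
in any dimension. Their Theorem 4.2 is a companion bound for the
one-dimensional example just mentioned. \emph{We show that their main bound,
in a corrected and stronger form, is a single instance of the Cauchy--Schwarz
inequality, applied separately at each point of space.}

\paragraph{Notation}
We write $d$ for the spatial dimension and $|\cdot|$ for the Euclidean norm,
and we set $z_+=\max(z,0)$. For a vector field $\vv$, the quantity
$\|\nabla\vv\|_{L^\infty}$ may be computed with any matrix norm that dominates
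the absolute value of every entry. The maximum entry, maximum row sum, operator
and Frobenius norms all qualify. References to \cite{km} are to its arXiv text.

\section{Informal Summary of Our Results}

A surrogate $\vu_\theta$ for a solution $\vu$ has residuals that measure how
far it is from satisfying the PDE, the initial condition and any boundary
conditions. Its $L^2$-risk is the space-time integral of $|\vu_\theta-\vu|^2$.
The main bound of \cite{km} estimates this risk through two constants. The
first, $C_1\ge1$, measures the gradients of $\vu$ and $\vu_\theta$. The second,
$C_2$, is a weighted sum of the squared norms of the residuals, of $\vu_\theta$
and of $\vu$.

Our proof explains the form of these constants. Fix a point in space and
integrate the two equations in time from the initial time $t_0$. The error at
time $t$ is then bounded by a weighted sum of four quantities. The total weight
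is $1+C_1(t-t_0)$, and the weighted sum of their squares integrates over space
to at most $C_2$. Cauchy--Schwarz therefore gives the last of the following
three bounds on the risk.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{ll}
\hline
Printed in \cite{km} & $\frac{C_1}{4}e^{C_1/\sqrt2}\,C_2$\\
The argument of \cite{km}, with its sign corrected &
$\bigl(\frac1{\sqrt2}+\frac{C_1}{4}e^{C_1/\sqrt2}\bigr)C_2$\\
Theorem \ref{th:main} below & $\bigl(\frac1{\sqrt2}+\frac{C_1}{4}\bigr)C_2$\\
\hline
\end{tabular}
\end{center}

The first two rows differ because of the last display in the proof in
\cite{km}. There the integral of $1$ over an interval of length $1/\sqrt2$ is
entered as $-1/\sqrt2$ and then discarded. The discarded term is needed:
Proposition \ref{prop:false} gives counterexamples to the printed statement.
Our bound is at most the second row under exactly the hypotheses of \cite{km},
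and it is at most the first row when $C_1\ge3/2$.

For the one-dimensional blow-up we prove in Theorem \ref{th:1d} that the risk
up to time $\delta<1$ is at most $49/(1-\delta)^2$ times the standard PINN
loss. This implies the companion bound of \cite{km}, once a missing square is
restored there. The proofs of the two theorems are independent.

\section{Related Works}

Mishra and Molinaro \cite{mm} developed the approach of bounding the error of a
PINN through a stability estimate for the PDE, with scalar conservation laws
among their examples. The authors in \cite{djm} carried this out for the
Navier--Stokes PDE, and \cite{dm} surveys the area. More recently, \cite{akram}
gave error estimates for the viscous Burgers' PDE and \cite{askfm} gave
generalization bounds for depth-2 nets solving the incompressible
Navier--Stokes PDE. These concern different settings from ours, and the only
earlier proofs that we know of the two bounds studied here are those in
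\cite{km}.

\subsection{Comparison with the Energy Method}

The proof of the main theorem in \cite{km} derives evolution equations for
$|\vu|^2$, $|\vu_\theta|^2$ and $\vu\cdot(\vu_\theta-\vu)$, and combines them
into one for the squared error. It then applies a lemma on trilinear integrals,
Young's inequality three times, and Gr\"onwall's inequality. We keep one idea
from that proof, which is to estimate the two convective terms separately.
After this is done, the bound on the time derivative of the error no longer
contains the error, so it can simply be integrated. Multiplying by the error,
as the energy method does, puts it back on the right side. That step is the
only reason Gr\"onwall's inequality and the exponential appear.

Our one-dimensional proof is a variant of the relative entropy method of
Dafermos \cite{dafermos} and DiPerna \cite{diperna}, whose quadratic form is
used in \cite{mm,km}. Working with general convex entropies is classical
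\cite{kruzhkov}, and ours is one half of Huber's loss function \cite{huber}.
Extracting a damping term from a weight that decreases in space is a known
device in boundary control; see Coron, d'Andr\'ea-Novel and Bastin \cite{cab}.
What we add there is a choice of entropy and weight suited to this blow-up.

\section{Results}

We first state the bound in general dimension and then the one-dimensional
bound. Lastly, we test the printed inequality of \cite{km} on explicit
solutions.

\subsection{The Generalization Bound for the $(d+1)$-Dimensional Burgers' PDE}

As in \cite{km}, let $\delta>0$, $t_0=\delta-\frac1{\sqrt2}$ and $T=\delta$.
Let $D\subset\R^d$ be the spatial domain and let $\Omega=D\times[t_0,T]$.
Burgers' PDE for $\vu:\Omega\to\R^d$ is
\begin{equation}\label{eq:pde}
\partial_t\vu+(\vu\cdot\nabla)\vu=0,\qquad \vu(\cdot,t_0)=\vu_{t_0},
\end{equation}
and a surrogate $\vu_\theta$ has the residuals
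\[
\gR_{pde}=\partial_t\vu_\theta+(\vu_\theta\cdot\nabla)\vu_\theta,\qquad
\gR_t=\vu_\theta(\cdot,t_0)-\vu_{t_0}.
\]
With $a=d^2\|\nabla\vu_\theta\|_{L^\infty(\Omega)}$ and
$b=d^2\|\nabla\vu\|_{L^\infty(\Omega)}$, the constants of \cite{km} are
\[
C_1=1+a+b,\qquad
C_2=\int_D|\gR_t|^2\,d\vx
+\int_\Omega\bigl(|\gR_{pde}|^2+a|\vu_\theta|^2+b|\vu|^2\bigr)\,d\vx\,dt .
\]
We take them to be finite, since otherwise there is nothing to prove.

\begin{theorem}\label{th:main}
Let $d\in\mathbb N$, let $\vu\in C^1(\Omega)$ solve \eqref{eq:pde}, and let
$\vu_\theta\in C^1(\Omega)$ be any surrogate. Then for every $t\in[t_0,T]$,
\begin{equation}\label{eq:slice}
\int_D|\vu_\theta(\vx,t)-\vu(\vx,t)|^2\,d\vx\le\bigl(1+C_1(t-t_0)\bigr)C_2,
\end{equation}
and the $L^2$-risk satisfies
\begin{equation}\label{eq:main}
\int_\Omega|\vu_\theta-\vu|^2\,d\vx\,dt
\le\Bigl(\frac1{\sqrt2}+\frac{C_1}{4}\Bigr)C_2 .
\end{equation}
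\end{theorem}

The proof is in Appendix \ref{app:main}. For comparison, the inequality printed
as Theorem 4.1 of \cite{km} reads, after exponentiating both sides,
\begin{equation}\label{eq:printed}
\int_\Omega|\vu_\theta-\vu|^2\,d\vx\,dt\le\frac{C_1C_2}{4}\,e^{C_1/\sqrt2}.
\end{equation}

\begin{corollary}\label{cor:printed}
In the setting of Theorem \ref{th:main}, inequality \eqref{eq:printed} holds
whenever $C_1\ge3/2$. For every value of $C_1$, it holds after adding
$C_2/\sqrt2$ to its right side, or alternatively after doubling its right side.
\end{corollary}

This is a comparison of constants, which we carry out in Appendix
\ref{app:cor}.

\subsection{The Generalization Bound for the $(1+1)$-Dimensional Blow-Up}

Let $0<\delta<1$, $I=[\delta-1,\delta]$ and $Q=[-1,1]\times I$. We consider the
solution $u=x/(t-1)$ of $u_t+uu_x=0$ on $Q$, with its own initial and boundary
values as data. The number $K=1/(1-\delta)>1$ measures the proximity to the
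blow-up at $t=1$. A surrogate $u_\theta$ has the residuals
\[
\gR_{int}=\partial_tu_\theta+u_\theta\,\partial_xu_\theta,\qquad
\gR_{tb}=(u_\theta-u)(\cdot,\delta-1),\qquad
\gR_{sb,\pm1}=(u_\theta-u)(\pm1,\cdot).
\]
Writing $\|\cdot\|$ for the $L^2$ norm of a function over its own domain, we
set
\[
\gE_G=\|u_\theta-u\|,\qquad
\gL=\|\gR_{tb}\|^2+\|\gR_{sb,-1}\|^2+\|\gR_{sb,1}\|^2+\|\gR_{int}\|^2 .
\]

\begin{theorem}\label{th:1d}
Every surrogate $u_\theta\in C^1(Q)$ satisfies $\gE_G^2\le49K^2\,\gL$.
In particular,
\begin{equation}\label{eq:km1d}
\gE_G^2\le(1+Ce^C)\Bigl[\|\gR_{tb}\|^2
+2C_{2b}\sum_{j=\pm1}\|\gR_{sb,j}\|^2
+2C_{1b}\sum_{j=\pm1}\|\gR_{sb,j}\|+\|\gR_{int}\|^2\Bigr],
\end{equation}
where $C=1+2K$, $C_{1b}=K^2$ and
$C_{2b}=\|u_\theta(1,\cdot)\|_{L^\infty(I)}+\frac32K$.
\end{theorem}

The proof is in Appendix \ref{app:1d}. Inequality \eqref{eq:km1d} is Theorem
4.2 of \cite{km}.\footnote{The first term is printed there as $\int\gR_{tb}$
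without the square. This is a misprint, as the proof there shows. Read
literally, the right side would be negative for
$u_\theta=u-\varepsilon(1-x^2)$ and small $\varepsilon>0$. The restriction
$\delta<1$ is implicit in the constants of \cite{km}.}
Note that the constant $49K^2$ does not depend on the surrogate, and that no
square roots of the boundary losses are needed.

\subsection{Testing the Printed Bound Against Explicit Solutions}

Both blow-up solutions in \cite{km} satisfy $C_1\ge3/2$, whatever the
surrogate. For $u=x/(t-1)$ we have $|u_x|>1$ at $t=\delta$, so $C_1>2$. Their
two-dimensional example is
\[
\vu=\frac{(x_1+x_2-2x_1t,\ x_1-x_2-2x_2t)}{1-2t^2},\qquad |t|<\frac1{\sqrt2},
\]
for which $\partial_{x_2}u_1\ge1$, so $C_1\ge5$. Thus Corollary
\ref{cor:printed} justifies \eqref{eq:printed} in the experiments of \cite{km}.

On the other hand, take $D=[0,1]^d$, $\vu=0$, and $\vu_\theta$ a constant unit
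vector. Then $C_1=C_2=1$. The left side of \eqref{eq:printed} is
$1/\sqrt2>0.70$, while its right side is $\frac14e^{1/\sqrt2}<0.51$. So
\eqref{eq:printed} fails in every dimension. The failure persists for
non-constant solutions, as we verify in Appendix \ref{app:false}.

\begin{proposition}\label{prop:false}
Let $d=1$ and $D=[0,1]$. For every $c\in[1,1.3]$ there are initial data with a
unique $C^1$ solution of \eqref{eq:pde}, and a smooth surrogate, such that
$C_1=c$ and \eqref{eq:printed} is false.
\end{proposition}

Hence the threshold $3/2$ in Corollary \ref{cor:printed} cannot be lowered to
$1.3$. We do not determine the best threshold between these two values.

\section{Conclusion}

We have proved corrected and stronger forms of both risk bounds of \cite{km},
with no exponential factor in either. The proof in general dimension uses
Burgers' PDE only through the size of its convective term. This also shows the
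limits of that bound, since $C_2$ need not vanish even when $\vu_\theta=\vu$.
Theorem \ref{th:1d} does not have this defect. It would be interesting to know
whether it has an analogue for $d>1$, which would answer the stability question
raised in \cite{km}.

\appendix
\section{Proofs for the Main Theorems}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

\begin{proof}
For any $C^1$ field $\vv$, each of the $d$ components of $(\vv\cdot\nabla)\vv$
is a sum of $d$ terms $v_j\partial_jv_i$, so
$|(\vv\cdot\nabla)\vv|\le d^2\|\nabla\vv\|_{L^\infty}|\vv|$. Hence
$|\partial_t\vu_\theta|\le|\gR_{pde}|+a|\vu_\theta|$ and
$|\partial_t\vu|\le b|\vu|$. Integrating in time at a fixed $\vx\in D$ gives
\[
|\vu_\theta-\vu|(\vx,t)\le|\gR_t|
+\int_{t_0}^t\bigl(|\gR_{pde}|+a|\vu_\theta|+b|\vu|\bigr)\,ds .
\]
The weights on the right have total mass
$1+\int_{t_0}^t(1+a+b)\,ds=1+C_1(t-t_0)$. So by Cauchy--Schwarz,
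\[
|\vu_\theta-\vu|^2(\vx,t)\le\bigl(1+C_1(t-t_0)\bigr)
\Bigl(|\gR_t|^2
+\int_{t_0}^t\bigl(|\gR_{pde}|^2+a|\vu_\theta|^2+b|\vu|^2\bigr)\,ds\Bigr).
\]
Integrating over $D$ gives \eqref{eq:slice}. Integrating \eqref{eq:slice} over
$[t_0,T]$, which has length $1/\sqrt2$, gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:printed}}\label{app:cor}

\begin{proof}
Inequality \eqref{eq:main} implies \eqref{eq:printed} when
$C_1(e^{C_1/\sqrt2}-1)\ge2\sqrt2$. For $C_1\ge3/2$ the left side is at least
$\frac32(e^{1.06}-1)>2.829>2\sqrt2$. The version with $C_2/\sqrt2$ added is
immediate from \eqref{eq:main}. For the doubled version, $C_1\ge1$ and
$e^{1/\sqrt2}>2$ give
$\frac1{\sqrt2}+\frac{C_1}4\le C_1\le\frac{C_1}2e^{C_1/\sqrt2}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:1d}}\label{app:1d}

The quadratic entropy has a cubic flux, which the squared boundary residuals do
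not control. We therefore use an entropy of linear growth, whose flux is at
most quadratic.

\begin{proof}
Let $w=u_\theta-u$, $\gR=\gR_{int}$ and $k=1/(1-t)$, so that
$\frac12\le k\le K$ on $I$. Since $u=-kx$,
\begin{equation}\label{eq:w}
w_t+(u+w)w_x=\gR+kw .
\end{equation}
Define functions $h,\eta,q$ of $z\in\R$ by
\[
(h,\eta,q)=
\begin{cases}
(0,\ 0,\ 0), & z\le0,\\
(z,\ z^2,\ \tfrac23z^3), & 0\le z\le1,\\
(1,\ 2z-1,\ z^2-\tfrac13), & z\ge1.
\end{cases}
\]
The functions $\eta$ and $q$ are $C^1$, and on each piece we read off
\[
\eta'=2h,\qquad q'=2zh,\qquad 2zh-\eta=h^2\le\eta,\qquad
\eta,q\in[0,z_+^2],\qquad \eta+q\ge z_+^2 .
\]
From now on they are evaluated at $z=w$. Multiplying \eqref{eq:w} by $2h$ and
using $u_x=-k$ gives
\[
\partial_t\eta+\partial_x(u\eta+q)=2h\gR+kh^2 .
\]
Take the weight $\rho=5K(1-t)-4-x$. On $Q$ it satisfies
\[
0\le\rho\le5K+2\le7K,\qquad \rho_x=-1,\qquad
\rho_t+u\rho_x+k\rho=-4k\le-2 .
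\]
Since $2\rho h\gR\le\rho^2\gR^2\mathbf 1_{\{w>0\}}+h^2$ and $h^2\le\eta$, we
obtain
\begin{align*}
\partial_t(\rho\eta)+\partial_x\bigl(\rho(u\eta+q)\bigr)
&=2\rho h\gR+k\rho h^2+(\rho_t+u\rho_x)\eta-q\\
&\le\rho^2\gR^2\mathbf 1_{\{w>0\}}+(1-4k)\eta-q\\
&\le49K^2\gR^2\mathbf 1_{\{w>0\}}-w_+^2 .
\end{align*}
Integrate over $Q$. On the boundary we use $0\le\rho\eta\le7Kw_+^2$ and
$|\rho(u\eta+q)|\le7K(K+1)w_+^2\le14K^2w_+^2$, which yields
\[
\int_Qw_+^2\le7K\int_{-1}^1w_+^2(x,\delta-1)\,dx
+14K^2\sum_{j=\pm1}\int_Iw_+^2(j,t)\,dt+49K^2\int_{\{w>0\}}\gR^2 .
\]
The surrogate $-u_\theta(-x,t)$ has error $-w(-x,t)$ and residual $-\gR(-x,t)$.
Hence the same inequality holds with $-w$ in place of $w$. Adding the two gives
$\gE_G^2\le49K^2\gL$.

Finally, $2C_{2b}\ge1$, so the bracket in \eqref{eq:km1d} is at least $\gL$.
Also $e^C\ge e^3(C-2)\ge20(2K-1)$, so $Ce^C\ge20(4K^2-1)\ge60K^2$. This proves
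\eqref{eq:km1d}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:false}}\label{app:false}

\begin{proof}
Let $b=c-1$, $\tau=t-t_0$ and $L=1/\sqrt2$. For $M>0$ take
\[
u=\frac{bx}{1+b\tau},\qquad u_\theta=M\Bigl(1+\frac\tau2\Bigr).
\]
Then $u$ solves \eqref{eq:pde}. It is the only $C^1$ solution with initial data
$bx$, because the characteristics $x=x_0(1+b\tau)$ with $x_0\in[0,1]$ cover
$\Omega$. We have $a=0$, $C_1=c$, $\gR_t=M-bx$ and $\gR_{pde}=M/2$. As
$M\to\infty$,
\[
\frac1{M^2}\int_\Omega|u_\theta-u|^2\to L+\frac{L^2}2+\frac{L^3}{12}>0.98,
\qquad \frac{C_2}{M^2}\to1+\frac L4<1.18 .
\]
For $c\le1.3$ we have $\frac c4e^{c/\sqrt2}<0.82$. Since $0.82\cdot1.18<0.97$,
inequality \eqref{eq:printed} fails for all large $M$.
\end{proof}

\end{document}
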